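\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ind}{\mathbb{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Conformal Ellipsoids for Noisy Functional Time Series Have Coverage Error of Order $1/D$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts of functional time series can be equipped with conformal ellipsoids whose center, thresholded covariance and radius are computed from the same $D$ dependent residuals. \citet{Yu2026} bounded the coverage error of this construction by $O(D^{-1/5}+\delta_D^{1/2})$, where $\delta_D$ is the estimation error of the forecasting model. We show that the error is $O(1/D)$, the order familiar from exchangeable data, when bounded curves are observed with independent noise that has a smooth positive density. The forecaster may be any bounded map trained on the past of the same series, and it need not be consistent. Summable strong mixing coefficients suffice, as does polynomial functional dependence of exponent greater than one without mixing. The bound is linear in the sum of the mixing coefficients, and a matching lower bound shows that this is optimal. For data without such noise, a randomized region has the same guarantee. Under the original assumptions, with no condition on the noise, we improve the bound to $O(D^{-1/2}+\delta_D^{2/3})$.
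\end{abstract}

\section{Introduction}\label{sec:intro}

Monitoring systems in space weather and other sciences produce long, noisy and strongly dependent streams. Their users need a forecast of the next several hours together with a region that contains the future trajectory with a stated probability. \citet{Yu2026} supply both for geomagnetic indices in their overlapping functional time series analysis (OLFTSA). They forecast functional principal component scores by a vector autoregression, and they surround the forecast by a Mahalanobis region calibrated on the last $D$ residual vectors.

Their Theorem 1 bounds the difference between the coverage of the next patch and the nominal level. With a covariance threshold of order $D^{-1/2}$, the bound is $O(D^{-1/5}+\delta_D^{1/2})$, where $\delta_D$ measures the distance between the fitted and the oracle forecasts. This is far from the $O(1/D)$ error of split conformal prediction with exchangeable data. Moreover, their expression for $\delta_D$ contains a presmoothing error that does not vanish on a fixed sampling grid. We ask how much of this loss is real.

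\subsection{Conformal Prediction for Time Series: Brief Literature}

The ellipsoidal construction is due to \citet{Xu2024}. Their bound under strong mixing has a term of order $(\log D)^{2/3}D^{-1/3}$ in addition to estimation errors, as does the bound of \citet{Meyer2026} for a kernel score. For scalar scores, \citet{Halkiewicz2026} obtains a stochastic term of order $D^{-1/2}$, again with an additive estimation error.

A second group of results treats scores that are fitted away from the calibration sample. Improving on \citet{Oliveira2024}, \citet{Barber2026} bound the coverage loss by $\min_\ell\{\ell/D+2\beta_{\rm mix}(\ell)\}$ in terms of the $\beta$-mixing coefficients. This is of order $D^{-a/(a+1)}$ if $\beta_{\rm mix}(\ell)\asymp\ell^{-a}$, and of order $(\log D)/D$ under geometric decay. Under functional dependence and for an independently trained predictor, \citet{Zhai2026} prove the rate $D^{-1/3}$, and $D^{-1/2}$ under a conditional density assumption. \citet{Jiang2026} avoid sample splitting with a leave-a-window-out jackknife for stable algorithms. None of these bounds gives the order $1/D$ under polynomially decaying dependence, even for a fixed score.

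\subsection{Our Contribution: Coverage at the Exchangeable Rate}

The observation model of \citet{Yu2026} includes independent measurement errors, which their coverage theorem does not exploit. We use these errors to prove the bound
\[
K M_D\Big(\frac1D+\frac{\tau}{\sqrt D}\Big)
\]
on the coverage error (Theorem \ref{thm:main}). Here $\tau$ is the covariance threshold and $M_D$ is one plus the sum of the first $D$ dependence coefficients. Neither the forecast error nor the bias of the covariance estimator appears. Proposition \ref{prop:lower} shows that the order $M_D/D$ is optimal. The theorem needs a smooth noise density, and Corollary \ref{cor:jitter} removes this requirement by randomization. Theorem \ref{thm:orig} keeps the assumptions of \citet{Yu2026} and improves each exponent in their bound.

The main idea is as follows. Deleting $\ell$ residuals changes the region by a set of volume about $\ell/D$. Once the noise is integrated out, the probability of this set is a smooth function of the latent test curve. Dependence at lag $\ell$ therefore costs the \emph{product} of $\ell/D$ and the dependence coefficient, and these products can be summed over dyadic lags. Deleting a block and using the stability of a quantile is the device of \citet{Barber2026}, whose bound contains the sum of the two factors. Our comparison of in-sample and out-of-sample coverage follows the leave-one-out argument of \citet{Bousquet2002}. Here stability has to be proved, because hard thresholding is discontinuous and the forecaster is arbitrary.

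Section \ref{sec:data} describes the data, and Section \ref{sec:method} gives the region and the results. Section \ref{sec:app} applies them to OLFTSA, and Section \ref{sec:conc} concludes. The proofs are in the Supplementary Materials that follow.

\section{Noisy Functional Time Series Data}\label{sec:data}

Cut the stream into consecutive blocks whose length is the forecast horizon. Let $Y_d\in\R^p$ collect the measurements of all variables in block $d$, and let its first $m$ coordinates $y_d$ be the values to be forecast. We write
\[
Y_d=x_d+u_d,\qquad d\in\mathbb Z,
\]
where $x_d$ contains the values of the latent curves and $u_d$ is measurement noise. A patch consists of $k\ge1$ consecutive blocks, so adjacent patches overlap in $k-1$ blocks. If every patch has its own noise, take $Y_d$ to be the whole patch and $k=1$.

A forecaster $\hat f$ is trained on $(Y_d)_{d\le0}$ and then held fixed. Its forecasts and residuals are
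\[
\hat y_d=\hat f(Y_{d-1},\dots,Y_{d-k}),\qquad r_d=y_d-\hat y_d\in\R^m .
\]
The residuals $r_1,\dots,r_D$ are used for calibration, and $y_{D+1}$ is the test value. No gap separates training, calibration and testing.

\section{Prediction Region and Validation}\label{sec:method}

\subsection{Region Description}

Let $\bar r$ and $\tilde\Sigma$ be the mean and the covariance matrix, with divisor $D$, of $r_1,\dots,r_D$. Fix $\tau\ge0$ and $\iota>0$. Following \citet{Yu2026}, set to zero the entries of $\tilde\Sigma$ whose absolute value is at most $\tau$, and then raise to $\iota$ all eigenvalues below $\iota$. Call the result $\hat\Sigma$, and define the score
\[
\hat e(r)=(r-\bar r)^\top\hat\Sigma^{-1}(r-\bar r).
\]
Let $\hat Q(v)$ be the $\lceil vD\rceil$-th smallest of $\hat e(r_1),\dots,\hat e(r_D)$, with $\hat Q(0)=0$. For $\alpha\in(0,1)$ and $\beta\in[0,\alpha]$, the region is
\[
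\mathcal R^\alpha_{D+1}=\big\{y:\ \hat Q(\beta)\le\hat e(y-\hat y_{D+1})\le\hat Q(1-\alpha+\beta)\big\}.
\]
The implementation in \citet{Yu2026} estimates $\hat Q$ by quantile regression. Their theorem places no condition on that regression, and we read it as a statement about empirical quantiles, as in the theory of \citet{Xu2024} on which it builds.

\subsection{Uncertainty Quantification under Measurement Noise}

\begin{assumption}[Stationary Curves]\label{A:curves}
The sequence $\{x_d\}$ is strictly stationary and takes values in $[-B,B]^p$.
\end{assumption}

We measure its dependence by a coefficient of the type studied by \citet{Dedecker2003}. With $X_d=(x_d,\dots,x_{d-k})$, let
\[
\theta_l=\sup_a\E\big|\E\{a(X_l)\mid x_d,\ d\le0\}-\E a(X_l)\big|,\qquad M_D=1+\sum_{l=1}^D\theta_l,
\]
where the supremum is over $1$-Lipschitz functions with $|a|\le1$. The sequence $\theta_l$ is nonincreasing and bounded by $2$.

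Either of the two kinds of dependence condition in \citet{Yu2026}, placed on the curves, controls $\theta_l$ for $l>k$. If $\{x_d\}$ has strong mixing coefficients $\alpha_l$, the covariance inequality for bounded variables gives $\theta_l\le4\alpha_{l-k}$. Suppose instead that $x_d=g(\dots,\zeta_{d-1},\zeta_d)$ with i.i.d.\ innovations. Let $x_d^{\{0\}}$ be obtained by resampling $\zeta_0$, and put $\Theta_j=\sum_{d\ge j}(\E\|x_d-x_d^{\{0\}}\|^2)^{1/2}$. The martingale projection bound of \citet[Theorem 1]{Wu2005} then gives $\theta_l\le(k+1)\Theta_{l-k}$.

\begin{assumption}[Measurement Noise]\label{A:noise}
The vectors $u_d$ are i.i.d., independent of $\{x_d\}$, and have independent coordinates. Each coordinate has a positive, three times continuously differentiable density $\varphi$ with $\int(1+t^4)|\varphi^{(i)}(t)|\,dt<\infty$ for $i=0,1,2,3$.
\end{assumption}

Gaussian and logistic errors qualify, as do Student errors with more than four degrees of freedom. This condition takes the place of the Lipschitz condition on the oracle score in \citet{Yu2026}. It is not implied by their assumptions.

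\begin{assumption}[Forecasting Map]\label{A:map}
The forecast is a measurable function of the training sample and of the $k$ input blocks, with values in $[-B,B]^m$.
\end{assumption}

Any forecaster satisfies this condition after clipping to the range of the curves. No continuity, stability or accuracy is required.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A:curves}--\ref{A:map} hold and let $0\le\bar\beta<\alpha<1$. Let $\beta\in[0,\bar\beta]$ be deterministic or a function of the training sample. Then, for all $D\ge1$ and $\tau\ge0$,
\begin{equation}\label{eq:main}
\big|P(y_{D+1}\in\mathcal R^\alpha_{D+1})-(1-\alpha)\big|\le KM_D\Big(\frac1D+\frac\tau{\sqrt D}\Big),
\end{equation}
where $K$ depends only on $\alpha,\bar\beta,k,p,B,\iota$ and the noise densities.
\end{theorem}

\begin{remark}
Take $\tau=O(D^{-1/2})$, as in \citet{Yu2026}. The error is then $O(1/D)$ if $\sum_l\alpha_l<\infty$. It is also $O(1/D)$, without mixing, if $\Theta_j=O(j^{-a})$ with $a>1$. If $\alpha_l$ or $\Theta_l$ is $O(l^{-a})$ with $0<a<1$, the error is $O(D^{-a})$. For a fixed threshold $\tau$, the matrix $\hat\Sigma$ may be inconsistent, yet summable coefficients still give $O(D^{-1/2})$.
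\end{remark}

The analyst can supply the noise when the data do not.

\begin{corollary}\label{cor:jitter}
Suppose that the observed blocks themselves satisfy Assumption \ref{A:curves}. Fix $h>0$ and add independent $N(0,h^2I_p)$ vectors to the blocks $d\le D$. Construct $\mathcal R^\alpha_{D+1}$ from the perturbed data, with $\hat f$ and $\beta$ as in Theorem \ref{thm:main}. If $\eta\sim N(0,h^2I_m)$ is independent of everything else, the shifted region $\mathcal R^\alpha_{D+1}-\eta$ satisfies \eqref{eq:main} for the unperturbed $y_{D+1}$, with $K$ depending on $h$.
\end{corollary}

Indeed, the shifted region covers $y_{D+1}$ exactly when $y_{D+1}+\eta\in\mathcal R^\alpha_{D+1}$. Theorem \ref{thm:main} applies with the observed blocks in the role of $x_d$. The next result shows that the joint dependence on $D$ and on the mixing coefficients cannot be improved.

\begin{prop}[Matching lower bound]\label{prop:lower}
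Let $m=p=k=1$, $\hat f=0$ and $\beta=0$, and let the noise be standard normal. There are positive constants $B,M_*,c$, depending only on $\alpha$, with the following property. Whenever $M_*\le M\le D$, some process satisfying Assumption \ref{A:curves} with $\sum_{l\ge1}\alpha_l\le M$ has
\[
P(y_{D+1}\in\mathcal R^\alpha_{D+1})\le1-\alpha-cM/D\qquad\text{for every }\tau\ge0 .
\]
\end{prop}

\subsection{Uncertainty Quantification under the Original Assumptions}

We now drop Assumptions \ref{A:curves}--\ref{A:map} and compare the residuals with a sequence of oracle errors $\varepsilon_d\in\R^m$.

\begin{assumption}[Oracle Errors]\label{A:oracle}
The sequence $\{\varepsilon_d\}$ is stationary with mean zero and $\|\varepsilon_d\|\le B$. Its covariance matrix $\Sigma=(\sigma_{ab})$ satisfies $\lambda_{\min}(\Sigma)\ge\iota$, and its strong mixing coefficients satisfy $\sum_{l\ge1}\alpha_l\le M$ with $M\ge1$. The distribution function $F$ of $e_d=\varepsilon_d^\top\Sigma^{-1}\varepsilon_d$ is $L$-Lipschitz.
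\end{assumption}

\begin{assumption}[Forecast Accuracy]\label{A:acc}
There is a random vector $\mu$ such that, with probability at least $1-\pi_D$, the differences $\Delta_d=r_d-\mu-\varepsilon_d$ satisfy $D^{-1}\sum_{d\le D}\|\Delta_d\|^2\le\delta_D^2$ and $\|\Delta_{D+1}\|\le\delta_D$.
\end{assumption}

The hypotheses of Theorem 1 of \citet{Yu2026} imply both conditions, with $\mu=\bar r$ and $\pi_D=0$. We do not need their functional dependence condition or part (ii) of their Assumption 3.

\begin{theorem}\label{thm:orig}
Let Assumptions \ref{A:oracle} and \ref{A:acc} hold, and put $b_\tau^2=\sum_{a,b}\min(\tau^2,\sigma_{ab}^2)$. For all $D\ge1$, $\tau\ge0$, $\alpha\in(0,1)$ and deterministic $\beta\in[0,\alpha]$,
\[
\big|P(y_{D+1}\in\mathcal R^\alpha_{D+1})-(1-\alpha)\big|\le K\big(\sqrt{M/D}+b_\tau+\delta_D^{2/3}\big)+\pi_D,
\]
where $K$ depends only on $B$, $\iota$ and $L$.
\end{theorem}

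\begin{remark}
After optimizing its free parameter, the bound of \citet{Yu2026} contains $b_\tau^{2/5}$ and $\delta_D^{1/2}$, and for $\tau\asymp D^{-1/2}$ it is $O(D^{-1/5}+\delta_D^{1/2})$. For the same threshold, Theorem \ref{thm:orig} gives $O(D^{-1/2}+\delta_D^{2/3})$.
\end{remark}

\section{Application to OLFTSA Forecasts}\label{sec:app}

Presmoothing, principal component projection, the ridge autoregression and back-projection together define a measurable map from one patch to the next forecast block. Once clipped, this map satisfies Assumption \ref{A:map}, however its tuning parameters were selected on the training period. The 6-hour task of \citet{Yu2026} has $k=8$, and the 24-hour task has $k=3$.

Their Proposition 1 gives a value of $\delta_D$ that contains $h_D^r+(nh_D)^{-1/2}$, where $h_D$ is the smoothing parameter, $r$ the smoothness of the curves and $n$ the number of grid points in a patch. This quantity stays away from zero when $n$ is fixed, as it is for an hourly index. The bound \eqref{eq:main} is $O(1/D)$ on a fixed grid, whether or not the autoregression is correctly specified. It applies equally to a neural forecaster with a finite input window. For an index with discrete values, such as Kp, Assumption \ref{A:noise} fails and Corollary \ref{cor:jitter} is the relevant statement.

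\section{Conclusion}\label{sec:conc}

For curves observed with smooth noise and summable dependence coefficients, the conformal ellipsoid has coverage error $O(1/D)$. This order is unaffected by reusing the calibration residuals for the center and shape, by hard thresholding at level $D^{-1/2}$, and by training an inconsistent forecaster on the same series.

The results concern rates. The constant in Theorem \ref{thm:main} grows quickly with the patch dimension and as the noise level falls, so it does not give a numerical guarantee for the geomagnetic data. We do not prove that the term $\tau/\sqrt D$ or the bound of Theorem \ref{thm:orig} is sharp. The offset $\beta$ may be tuned on the training period, but choosing it from the calibration scores is not covered, and neither are quantile regression forests.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

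\section{Proof of Theorem \ref{thm:main}}

\subsection{Notation and reduction}

The letters $K$ and $c$ denote positive constants that depend only on the quantities listed in the theorem. We may assume that $D$ exceeds any such constant. Put $\rho=1/D+\tau/\sqrt D$ and
\[
\F_d=\sigma(x_e,u_e:e\le d),\qquad \G=\sigma(x_e,\ e\in\mathbb Z;\ u_e,\ e\le0).
\]
We write $P_\G$ and $\E_\G$ for conditioning on $\G$. Under $P_\G$ the curves and the forecaster are fixed, and $u_1,u_2,\dots$ are i.i.d. If $\eta_d$ denotes the first $m$ coordinates of $u_d$, then
\[
r_d=\eta_d+w_d,\qquad\|w_d\|\le2B\sqrt m,
\]
where, given $\G$, the vector $w_d$ depends only on $u_{d-k},\dots,u_{d-1}$. The residuals are therefore $k$-dependent given $\G$. We use two further facts.
\begin{itemize}
\item[(F1)] Given $\G$ and all $u_e$ with $e\ne d$, the residual $r_d$ has a density that is at most $K$ everywhere and at least $c$ on any fixed ball.
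\item[(F2)] Almost surely, no level set of a nonconstant quadratic polynomial contains more than $\nu=m(m+3)/2$ of the residuals.
\end{itemize}
Fact (F2) holds because the residuals have a joint density, and the determinant formed by evaluating the $\nu+1$ monomials of degree at most two at $\nu+1$ points is a nonzero polynomial.

Let $\bar v=1-\alpha+\bar\beta<1$, and let $v\in[0,\bar v]$ be $\F_0$-measurable. By (F1), the event $\hat e(r_{D+1})=\hat Q(v)$ is null. It is thus enough to prove
\begin{equation}\label{eq:goal}
P\{\hat e(r_{D+1})<\hat Q(v)\}=\E v+O(M_D\rho)
\end{equation}
and to subtract the case $v=\beta$ from the case $v=1-\alpha+\beta$.

\paragraph*{A bounded version of the region.}
Let $\Omega=\{\sum_{d=1}^D\|\eta_d\|^2\le D(1+\E\|\eta_1\|^2)\}$. Chebyshev's inequality gives $P_\G(\Omega^c)\le K/D$. For a deterministic set $I\subset[1,D]$ of indices, let $S_I=(\bar r_I,\tilde\Sigma_I)$ be the mean and covariance of $(r_d)_{d\in I}$. Matrices carry the Frobenius norm. Call $I$ \emph{large} if $|I|\ge D/2$.

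Fix a constant $R\ge\iota$ with $P(\|\eta_1\|+2B\sqrt m\le R)\ge\bar v$. Take it so large that, on $\Omega$ and for every large $I$, we have $\|\bar r_I\|\le R$, $\|\tilde\Sigma_I\|\le R$, and $\|r_d\|\le R$ for at least $\bar v|I|$ indices in $I$. The last requirement can be met by Markov's inequality. Define the compact convex set
\[
\Lambda=\{(\mu,A):\ \|\mu\|\le R,\ \iota I_m\preceq A\preceq RI_m\}.
\]
With $\kappa_m$ the volume of the unit ball, put
\[
s_\lambda(r)=\min\big\{\kappa_m(\det A)^{1/2}\|A^{-1/2}(r-\mu)\|^m,\ T\big\},\qquad\lambda=(\mu,A)\in\Lambda,
\]
where the constant $T$ is chosen so that $s_\lambda(r)\le T-1$ whenever $\|r\|\le R$. All sets $\{s_\lambda<T\}$ lie in one fixed ball $\mathbb B$, and
\begin{equation}\label{eq:score}
\vol\{s_\lambda<t\}=t\quad(0\le t\le T),\qquad\|s_\lambda-s_{\lambda'}\|_\infty\le K\|\lambda-\lambda'\|.
\end{equation}
The second bound holds because both scores equal $T$ outside $\mathbb B$, while on $\mathbb B$ the untruncated score is Lipschitz in $\lambda$.

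For large $I$, threshold $\tilde\Sigma_I$ at $\tau$, project the resulting pair of mean and matrix onto $\Lambda$, and call the corresponding score $s_I$. Let $q_I(j)$ be the $j$-th smallest of $s_I(r_d)$, $d\in I$. We set $q_I(j)=0$ for $j\le0$ and $q_I(j)=T$ for $j>|I|$. Define
\[
C_I=\{r:\ s_I(r)<q_I(\lceil v|I|\rceil)\}\subset\mathbb B,\qquad C=C_{[1,D]}.
\]
On $\Omega$, the projection only raises the eigenvalues below $\iota$, and $q_I(\lceil v|I|\rceil)\le T-1$. Hence $C=\{r:\hat e(r)<\hat Q(v)\}$ on $\Omega$, and we may replace the left side of \eqref{eq:goal} by $P(r_{D+1}\in C)$.

\subsection{Stability of the region}

For $I\subset I'$ and $J=I'\setminus I$, we have $\bar r_{I'}-\bar r_I=|I'|^{-1}\sum_{d\in J}(r_d-\bar r_I)$ and
\[
\tilde\Sigma_{I'}-\tilde\Sigma_I=\frac1{|I'|}\sum_{d\in J}\big\{(r_d-\bar r_I)(r_d-\bar r_I)^\top-\tilde\Sigma_I\big\}-(\bar r_{I'}-\bar r_I)(\bar r_{I'}-\bar r_I)^\top .
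\]
If $|I|\ge D/4$, then $S_I$ is bounded on $\Omega$, and therefore
\begin{equation}\label{eq:update}
\|S_{I'}-S_I\|\le\frac KD\sum_{d\in J}(1+\|\eta_d\|^2)\qquad\text{on }\Omega .
\end{equation}
Let $\gamma_I$ be the smallest distance from an entry of $\tilde\Sigma_I$ to $\{-\tau,\tau\}$. A perturbation smaller than $\gamma_I$ moves no entry across the threshold, and a crossing adds at most $\tau$ to the change in that entry. Projection onto $\Lambda$ is nonexpansive. By \eqref{eq:score}, the score built from any pair $S$ with $\|S-S_I\|\le Z/D$ therefore differs from $s_I$, in supremum norm, by at most
\begin{equation}\label{eq:eps}
\epsilon_I(Z)=K\big\{Z/D+\tau\,\ind(\gamma_I\le Z/D)\big\}.
\end{equation}

\begin{lemma}[Threshold crossings]\label{lem:cross}
Let $I$ be large, and let $J$ be a set of positive indices with $|J\cap I|\le k+1$. If $Z\ge1$ is a function of $(u_d)_{d\in J}$, then $\E_\G\,\epsilon_I(Z)\le K\rho\,\E Z$.
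\end{lemma}

\begin{proof}
Fix an entry $(a,b)$ and $t\in\{-\tau,\tau\}$. It suffices to show that
\begin{equation}\label{eq:anti}
P_\G\big(|\tilde\Sigma_{I,ab}-t|\le Z/D\big)\le K\,\E Z/\sqrt D .
\end{equation}
Let $N=|I|$ and $\mu=\E_\G\bar r_I$, which is bounded. Put $H=\sum_{d\in I}(r_{da}-\mu_a)(r_{db}-\mu_b)$, so that $|N\tilde\Sigma_{I,ab}-H|\le N\|\bar r_I-\mu\|^2$. Split $I$ into its earlier half $I_1$ and its later half $I_2$, and let
\[
W_h=N^{-1}\Big\|\sum_{d\in I_h}(r_d-\E_\G r_d)\Big\|^2,\qquad h=1,2 .
\]
By $k$-dependence, $\E_\G W_h\le K$. The event in \eqref{eq:anti} implies that $|H-Nt|\le Z+4W_h$ for $h=1$ or $h=2$.

Fix $h$. Choose a set $\mathcal A\subset I\setminus J$ of at least $cD$ indices such that the intervals $[d,d+k]$, $d\in\mathcal A$, are disjoint and do not meet $I_h$. Condition on all $u_e$ with $e\notin\mathcal A$. This fixes $Z$ and $W_h$. It also makes $H$ a constant plus a sum of independent variables $H_d$, $d\in\mathcal A$, where $H_d$ collects the terms of $H$ with index in $[d,d+k]$ and is a function of $u_d$.

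Call $d\in\mathcal A$ active if $\|\eta_e\|\le1$ for $d<e\le d+k$. Activity is determined by the conditioning. The number of active indices is binomial, so it is at least $cD$ outside an event of probability $K/D$. For active $d$,
\[
|H_d-\eta_{da}\eta_{db}|\le K(1+\|\eta_d\|).
\]
For a large constant $R'$, the values of $H_d$ on $\{\|\eta_d\|\le1\}$ and on $\{\eta_d\in[R',R'+1]^m\}$ thus differ by more than $1$. Both events have probability at least $c$.

Let $\mathcal Q(H;z)$ be the supremum of the probabilities that $H$ falls in a closed interval of length $z$. We have shown that $\mathcal Q(H_d;1)\le1-c$ for active $d$. The Kolmogorov--Rogozin inequality \citep{Rogozin1961} states that, for independent summands and $z\ge1$,
\[
\mathcal Q\Big(\sum_dH_d;z\Big)\le K_0\,z\Big\{\sum_d\big(1-\mathcal Q(H_d;1)\big)\Big\}^{-1/2},
\]
with $K_0$ universal. When at least $cD$ indices are active, the conditional probability of $|H-Nt|\le Z+4W_h$ is therefore at most $K(Z+4W_h)/\sqrt D$. Taking expectations proves \eqref{eq:anti}.
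\end{proof}

The next lemma controls the spacings of the in-sample scores. If a spacing were long, a resampled residual would often land in it. But only a few residuals can hold the corresponding ranks.

\begin{lemma}[Spacings]\label{lem:space}
For large $I$ and $\G$-measurable integers $a\le b$,
\[
\E_\G\{q_I(b)-q_I(a)\}\le K\{(b-a)/D+\rho\}.
\]
\end{lemma}

\begin{proof}
For $i\in I$, let $E_i$ be the event that $s_I(r_i)<T$ and that the number of $d\in I$ with $s_I(r_d)<s_I(r_i)$ lies in $[a-k-1,b+k]$. By (F2), a score below $T$ is shared by at most $\nu$ residuals. Hence
\begin{equation}\label{eq:count}
\sum_{i\in I}P_\G(E_i)\le b-a+2k+1+\nu .
\end{equation}
Fix $i$, replace $u_i$ by an independent copy $u_i'$, and mark all recomputed quantities with a prime. Then $P_\G(E_i')=P_\G(E_i)$, and only the residuals with index in $[i,i+k]$ change.

If $r_i'\in\mathbb B$, then $\eta_i'$ is bounded. Compare both samples with their common part $I\setminus[i,i+k]$, as in \eqref{eq:update}. By \eqref{eq:eps}, on $\Omega\cap\{r_i'\in\mathbb B\}$,
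\[
\|s_I'-s_I\|_\infty\le\epsilon_i:=\epsilon_I(Z_i),\qquad Z_i=K\sum_{d=i}^{i+k}(1+\|\eta_d\|^2).
\]
The variable $\epsilon_i$ does not depend on $u_i'$, and $\E_\G\epsilon_i\le K\rho$ by Lemma \ref{lem:cross}. Suppose that $\Omega$ holds and that
\begin{equation}\label{eq:land}
q_I(a)+2\epsilon_i<s_I(r_i')<q_I(b)-2\epsilon_i .
\end{equation}
Then $r_i'\in\mathbb B$ and $s_I'(r_i')<T$. Every unchanged residual of original rank at most $a$ has a new score below $s_I'(r_i')$, and every unchanged residual of original rank at least $b$ has a new score above it. So $E_i'$ occurs.

By (F1) and \eqref{eq:score}, the probability of \eqref{eq:land} given the original data is at least $c\{q_I(b)-q_I(a)-4\epsilon_i\}$. Since $q_I\le T$ and $P_\G(\Omega^c)\le K/D$, we obtain
\[
P_\G(E_i)\ge c\,\E_\G\{q_I(b)-q_I(a)\}-K\rho .
\]
Sum over $i\in I$ and compare with \eqref{eq:count}.
\end{proof}

\begin{lemma}[Deleting residuals]\label{lem:stab}
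The following bounds hold almost surely.
\begin{itemize}
\item[(a)] If $I\subset I'$ are large and $|I'\setminus I|=\ell\ge1$, then $\E_\G\vol(C_I\triangle C_{I'})\le K\ell\rho$.
\item[(b)] If $1\le i\le D$ and $I=[1,D]\setminus[i-k,i+k]$, then $P_\G(r_i\in C_I\triangle C)\le K\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $j=\lceil v|I|\rceil$ and $j'=\lceil v|I'|\rceil\in[j,j+\ell]$. Suppose that $\Omega$ holds and $\|s_I-s_{I'}\|_\infty\le\epsilon$. Then
\[
q_I(j-\ell)-\epsilon\le q_{I'}(j')\le q_I(j+\ell)+\epsilon,
\]
and both $q_I(j)$ and $q_{I'}(j')$ are at most $T-1$. It follows that $C_I\triangle C_{I'}\subset U(\epsilon)$, where $U(\epsilon)=\mathbb B$ for $\epsilon>1$ and otherwise
\[
U(\epsilon)=\{r:\ s_I(r)<T,\ \ q_I(j-\ell)-2\epsilon\le s_I(r)\le q_I(j+\ell)+2\epsilon\}.
\]
In both cases, $\vol\,U(\epsilon)\le q_I(j+\ell)-q_I(j-\ell)+K\epsilon$. By \eqref{eq:update}, we may take $\epsilon=\epsilon_I(Z)$ with $Z=K\sum_{d\in I'\setminus I}(1+\|\eta_d\|^2)$. Lemmas \ref{lem:cross} and \ref{lem:space} give $\E_\G\vol\,U(\epsilon)\le K\ell\rho$. The event $\Omega^c$ contributes at most $K/D$.

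(b) If $r_i\in C_I\triangle C\subset\mathbb B$, then $\eta_i$ is bounded. On this event, the argument for (a) applies with $Z=K(1+\sum_d\|\eta_d\|^2)$, where the sum runs over the deleted indices other than $i$. The resulting set $U(\epsilon_I(Z))$ does not depend on $u_i$. By (F1),
\[
P_\G(r_i\in C_I\triangle C)\le P_\G(\Omega^c)+K\,\E_\G\vol\,U(\epsilon_I(Z))\le K\rho.\qedhere
\]
\end{proof}

\subsection{Smoothing by the noise}

Let $\Pi_d$ be the law of the residual obtained from $\hat f$ and the curves $X_d$ when fresh noise is drawn. For $d>k$, it is the conditional law of $r_d$ given $\G$. Let $\Pi$ be the same law with $X_d$ also drawn afresh from its stationary distribution, and put $\bar\Pi=D^{-1}\sum_{d=1}^D\Pi_d$. The measure $\Pi$ is $\F_0$-measurable. All these measures have densities that are at most $K$ everywhere and at least $c$ on $\mathbb B$.

For $j\in\mathbb Z^{(k+1)p}$, define
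\[
a_j(X)=\exp\{\mathrm i\pi\langle j,X\rangle/(2B)\},\qquad\xi_{d,j}=a_j(X_d)-\E a_j(X_d),\qquad c_j=\prod_t(1+|j_t|)^{-3}.
\]

\begin{lemma}[Separation of variables]\label{lem:fourier}
There are $\F_0$-measurable functions $\psi_j$ on $\R^m$ such that $\Pi_d-\Pi$ has density $\sum_jc_j\xi_{d,j}\psi_j$ for every $d$. They satisfy $|\psi_j|\le\Psi$, where $\Psi$ is deterministic, $\Psi\le K$ and $\int(1+\|r\|^2)\Psi(r)\,dr\le K$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function that equals $1$ on $[-B,B]$ and has support in $(-2B,2B)$. For a noise density $\varphi$ and $z\in\R$, expand $x\mapsto\chi(x)\varphi(z-x)$ in a Fourier series on $[-2B,2B]$. Three integrations by parts give
\[
\varphi(z-x)=\sum_{j\in\mathbb Z}(1+|j|)^{-3}e^{\mathrm i\pi jx/(2B)}g_j(z),\qquad|x|\le B,
\]
where
\[
\sup_{|t|\le B}|g_j(z+t)|\le\omega(z):=K\sum_{i=0}^3\int_{-3B}^{3B}|\varphi^{(i)}(z-x)|\,dx .
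\]
By Assumption \ref{A:noise}, $\omega$ is bounded and $\int(1+z^2)\omega(z)\,dz<\infty$.

The density of $(Y_d,\dots,Y_{d-k})$ given $X_d$ is the product of these expansions over all coordinates. Substitute $y_d=r+\hat f(Y_{d-1},\dots,Y_{d-k})$ and integrate out every coordinate other than $r$. Absolute convergence justifies termwise integration, and shows that $\Pi_d$ has density $\sum_jc_ja_j(X_d)\psi_j$. The coordinates of $\hat f$ are bounded by $B$, so $|\psi_j(r)|\le K\prod_{t\le m}\omega_t(r_t)$, where $\omega_t$ is the function $\omega$ of coordinate $t$. Averaging over $X_d$ with $\hat f$ fixed gives the density of $\Pi$.
\end{proof}

The function $a_j$ is bounded and $K\|j\|$-Lipschitz, and the noise is independent of the curves. Hence $\E|\E(\xi_{d+l,j}\mid\F_d)|\le K(1+\|j\|)\theta_l$. Also $\sum_jc_j(1+\|j\|)<\infty$. So, for $\F_d$-measurable variables $W_j$ with $|W_j|\le w$,
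\begin{equation}\label{eq:cov}
\Big|\sum_jc_j\E(\xi_{d+l,j}W_j)\Big|\le Kw\,\theta_l .
\end{equation}
Put $\bar\xi_j=D^{-1}\sum_{d=1}^D\xi_{d,j}$ and $\Xi=\sum_jc_j|\bar\xi_j|$. Summing covariances gives $\E|\bar\xi_j|^2\le K(1+\|j\|)M_D/D$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:fourier},
\begin{equation}\label{eq:Xi}
\E\,\Xi^2\le KM_D/D,\qquad\text{and the density of }\bar\Pi-\Pi\text{ is at most }\Xi\Psi\text{ in absolute value.}
\end{equation}

\subsection{Completion of the proof}

\paragraph*{Step 1: $\E\bar\Pi(C)=\E v+O(\rho)$.}
Let $k<i\le D$ and $I=[1,D]\setminus[i-k,i+k]$. Given $\G$, the residual $r_i$ has law $\Pi_i$ and is independent of $C_I$. Parts (b) and (a) of Lemma \ref{lem:stab} give, in turn,
\[
P(r_i\in C)=\E\Pi_i(C_I)+O(\rho)=\E\Pi_i(C)+O(\rho).
\]
On $\Omega$, the number of calibration residuals in $C$ differs from $\lceil vD\rceil$ by at most $\nu$, by (F2). Averaging over $i$ proves the claim, since the first $k$ indices and the event $\Omega^c$ contribute $O(1/D)$.

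\paragraph*{Step 2: $\E\bar\Pi(C)=\E\Pi(C)+O(M_D\rho)$.}
Project the mean and covariance of $\Pi$ onto $\Lambda$, and let $s^*$ be the corresponding score. The function $F^*(t)=\Pi(s^*<t)$ is continuous and has slope at least $c$ on $[0,T]$. By the choice of $R$ and $T$, there is a unique $q^*\le T-1$ with $F^*(q^*)=v$. The set $C^*=\{s^*<q^*\}$ is $\F_0$-measurable. Lemma \ref{lem:fourier} and \eqref{eq:cov} give $|\E(\Pi_d-\Pi)(C^*)|\le K\theta_d$, and hence
\begin{equation}\label{eq:star}
|\E(\bar\Pi-\Pi)(C^*)|\le KM_D/D .
\end{equation}

Let $G_1$ be the distance between the first two raw moments of $r_1,\dots,r_D$ and those of $\Pi$, and let
\[
G_2=\sup_{0\le t\le T}\Big|D^{-1}\sum_{d=1}^D\ind\{s^*(r_d)<t\}-F^*(t)\Big|.
\]
We claim that $\E(G_1^2+G_2^2)\le KM_D/D$. First center the empirical quantities at their conditional means given $\G$, and split the indices into $k+1$ classes of conditionally independent residuals. Each class contributes a mean square of at most $K/D$. For $G_1$ this uses the fourth moment of the noise. For $G_2$ it uses the bound
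\[
\E\sup_t\Big|\sum_{i\le n}\{\ind(V_i<t)-P(V_i<t)\}\Big|^2\le16n
\]
for independent real variables $V_i$, which follows from symmetrization and Doob's inequality. Next, the conditional means differ from the corresponding integrals under $\bar\Pi$ by $O(1/D)$, because only the first $k$ terms can differ. Finally, these integrals differ from those under $\Pi$ by at most $K\Xi$. The claim follows from \eqref{eq:Xi}.

Write $C=\{s<q\}$. Thresholding changes a matrix by at most $m\tau$, the covariance is a locally Lipschitz function of the raw moments, and all scores are bounded by $T$. Hence $\|s-s^*\|_\infty\le K(G_1+\tau)$.

Let $\tilde q$ be the $\lceil vD\rceil$-th smallest of the $s^*(r_d)$, with $\tilde q=0$ if $v=0$. Then $|q-\tilde q|\le\|s-s^*\|_\infty$ and $c|\tilde q-q^*|\le|F^*(\tilde q)-v|\le G_2$. With $\epsilon=\|s-s^*\|_\infty+|q-q^*|$, the set $C\triangle C^*$ lies in $\mathbb B\cap\{|s^*-q^*|\le\epsilon\}$. This set has volume at most $2\epsilon$ if $\epsilon<1$, and at most $\epsilon\,\vol(\mathbb B)$ otherwise. Therefore
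\[
\E\,\vol(C\triangle C^*)^2\le K(M_D/D+\tau^2).
\]
By \eqref{eq:Xi} and the Cauchy--Schwarz inequality,
\[
\E\big|(\bar\Pi-\Pi)(C)-(\bar\Pi-\Pi)(C^*)\big|\le K\,\E\{\Xi\,\vol(C\triangle C^*)\}\le K\sqrt{\frac{M_D}D}\Big(\sqrt{\frac{M_D}D}+\tau\Big).
\]
The right side is at most $KM_D\rho$. Together with \eqref{eq:star}, this proves Step 2.

\paragraph*{Step 3: $P(r_{D+1}\in C)=\E\Pi(C)+O(M_D\rho)$.}
Let $\ell_t=2^tk$ for $0\le t\le t^*$, where $t^*$ is the largest integer with $\ell_{t^*}\le D/2$. Put $C_t=C_{[1,D-\ell_t]}$. Given $\G$, the residual $r_{D+1}$ has law $\Pi_{D+1}$ and is independent of $C_0$. By (F1) and Lemma \ref{lem:stab}(a),
\[
P(r_{D+1}\in C)-\E\Pi(C)=\E(\Pi_{D+1}-\Pi)(C_0)+O(\rho).
\]
The variables $\xi_{D+1,j}$ are $\G$-measurable. For $t<t^*$, Lemma \ref{lem:fourier} therefore gives
\[
\E(\Pi_{D+1}-\Pi)(C_t)-\E(\Pi_{D+1}-\Pi)(C_{t+1})=\sum_jc_j\E(\xi_{D+1,j}W_{t,j}),
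\]
where
\[
W_{t,j}=\E_\G\Big(\int_{C_t}\psi_j-\int_{C_{t+1}}\psi_j\Big).
\]
By Lemma \ref{lem:stab}(a), $|W_{t,j}|\le K\ell_t\rho$ almost surely. Moreover, $W_{t,j}$ is obtained by integrating $u_1,u_2,\dots$ out of an $\F_{D-\ell_t}$-measurable variable, so it is itself $\F_{D-\ell_t}$-measurable. By \eqref{eq:cov}, the difference above is at most $K\rho\,\ell_t\theta_{\ell_t}$ in absolute value. In the same way,
\[
|\E(\Pi_{D+1}-\Pi)(C_{t^*})|\le K\theta_{\ell_{t^*}}\le KM_D/D,
\]
since $\ell_{t^*}>D/4$ and $\theta_l$ is nonincreasing. Monotonicity also gives $\sum_t\ell_t\theta_{\ell_t}\le2M_D$. Summing over $t$ proves Step 3.

Steps 1--3 yield \eqref{eq:goal}, and the theorem follows.\qed

\section{Proof of Proposition \ref{prop:lower}}

For $m=1$ and $\beta=0$, the region does not depend on $\hat\Sigma$. It is the interval centered at $\bar r$ whose radius is the $\lceil(1-\alpha)D\rceil$-th smallest $|r_d-\bar r|$. We may thus take $\tau=0$ and $\iota=1$.

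Fix an integer $A\ge1+16/(1-\alpha)$ and put $N=AD$. Mark each integer independently with probability $\varpi=M/N^2$, and note that $\varpi N\le1/2$. Let $g_d$ be the time elapsed since the last mark at or before $d$, and define
\[
x_d=(Bg_d/N)\,\ind(g_d<N).
\]
This process is stationary, and $x_d$ depends only on the marks in $(d-N,d]$. Hence $\alpha_l=0$ for $l\ge N$. Deleting all marks at times $d\le0$ makes $(x_d)_{d\ge1}$ independent of the past, and changes it with probability at most $\varpi N$. Thus $\alpha_l\le\varpi N$ for all $l\ge1$, and $\sum_l\alpha_l\le M$.

Let $t$ be the last mark at or before $D+1$. We distinguish three cases.

\emph{Case 1: $t\le1-N$.} Then $x_1=\dots=x_{D+1}=0$. Theorem \ref{thm:main}, applied to the zero process, shows that the conditional coverage is at most $1-\alpha+K_1/D$, where $K_1$ depends only on $\alpha$.

\emph{Case 2: $D+1-N<t\le1$.} This case has probability at least $\varpi(N-D)(1-\varpi)^N\ge\varpi(A-1)D/2$. The values $x_1,\dots,x_{D+1}$ form an arithmetic progression with step $B/N$. If $\bar x$ is the mean of the first $D$ of them, then $x_{D+1}-\bar x\ge B/(2A)$. Put $b=\alpha B/(32A)$ and suppose $D\ge4/\alpha$. At most $\alpha D/4+1\le\alpha D/2$ indices $d\le D$ satisfy $|x_d-\bar x|>B/(2A)-4b$.

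Suppose that $|\bar u|<b$, that $|u_{D+1}|<b$, and that $|u_d|\ge b$ for at most $\alpha D/2$ indices $d\le D$. Then at least $(1-\alpha)D$ indices satisfy
\[
|r_d-\bar r|<B/(2A)-2b<|r_{D+1}-\bar r|,
\]
so $y_{D+1}$ is not covered. By Markov's inequality, the conditions on the noise fail with probability at most $(2+2/\alpha)/b^2$. Choose $B$ so that this is at most $(1-\alpha)/2$. The conditional coverage is then at most $(1-\alpha)/2$.

\emph{Case 3: all other values of $t$.} There are $2D$ such values, so this case has probability at most $2\varpi D$.

Combining the cases gives
\[
P(y_{D+1}\in\mathcal R^\alpha_{D+1})-(1-\alpha)\le\frac{K_1}D+2\varpi D-\frac{(1-\alpha)(A-1)}4\varpi D\le\frac{K_1}D-\frac{2M}{A^2D}.
\]
Take $M_*=\max(K_1A^2,4/\alpha)$ and $c=A^{-2}$.\qed

\section{Proof of Theorem \ref{thm:orig}}

Constants now depend only on $B$, $\iota$ and $L$; note that $m\le B^2/\iota$. Put $z_0=\sqrt{M/D}+b_\tau+\delta_D^{2/3}$, and assume without loss of generality that $z_0\le1$. The variables $V_d=F(e_d)$ are uniform on $[0,1]$. Let $\mathcal V=\{\beta,1-\alpha+\beta\}$, and let $G$ be the distance from $V_{D+1}$ to $\mathcal V$.

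Let $\mathcal E$ be the event that the bounds in Assumption \ref{A:acc} hold and that exactly one of
\[
\{y_{D+1}\in\mathcal R^\alpha_{D+1}\}\quad\text{and}\quad\{\beta\le V_{D+1}\le1-\alpha+\beta\}
\]
occurs. The second event has probability $1-\alpha$, so it suffices to prove $P(\mathcal E)\le Kz_0$.

For $z\in[z_0,1]$ and $N\le D$, define
\begin{align*}
W_N(z)=\frac1D\bigg[&\Big\|\sum_{d=1}^N\varepsilon_d\Big\|+\Big\|\sum_{d=1}^N(\varepsilon_d\varepsilon_d^\top-\Sigma)\Big\|\\
&+\sum_{v\in\mathcal V}\ \sum_{t=v\pm3z}\Big|\sum_{d=1}^N\{\ind(V_d\le t)-P(V_d\le t)\}\Big|\bigg].
\end{align*}
All summands are bounded. The covariance inequality gives $\E W_N(z)^2\le KM/D$, and $|W_D(z)-W_N(z)|\le K_1(D-N)/D$ for some $K_1\ge1$.

\paragraph*{Step 1: on $\mathcal E$, the bound $W_D(z)\le z$ implies $G\le K_3z$.}
With bars denoting calibration means, $r_d-\bar r=\varepsilon_d+(\Delta_d-\bar\Delta-\bar\varepsilon)$. The term in parentheses has root mean square at most $\delta_D+z\le2z$ over $d\le D$. Hence $\|\tilde\Sigma-\Sigma\|\le Kz$. Considering retained and deleted entries separately gives
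\[
\big|\tilde\Sigma_{ab}\,\ind(|\tilde\Sigma_{ab}|>\tau)-\sigma_{ab}\big|\le|\tilde\Sigma_{ab}-\sigma_{ab}|+\min(\tau,|\sigma_{ab}|).
\]
The eigenvalue floor is the Frobenius projection onto the convex set $\{A\succeq\iota I_m\}$, which contains $\Sigma$. Therefore $\|\hat\Sigma-\Sigma\|\le Kz$ and $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le Kz$.

Call $d$ regular if $\|\Delta_d\|\le z$. The index $D+1$ is regular, and the fraction of irregular calibration indices is at most $\delta_D^2/z^2\le z$. For regular $d$, we have $|\hat e(r_d)-e_d|\le Kz$, and so $|F(\hat e(r_d))-V_d|\le K_2z$.

Let $v\in\mathcal V$. If $v+3z\le1$, the fraction of $d\le D$ with $F(\hat e(r_d))\le v+(3+K_2)z$ is at least $v+z$. If $v-3z\ge0$, the fraction with $F(\hat e(r_d))\le v-(3+K_2)z$ is at most $v-z$. Since $0\le F\le1$, in all cases
\[
|F(\hat Q(v))-v|\le(3+K_2)z .
\]
Put $K_3=3+2K_2$. If $G>K_3z$, then $F(\hat e(r_{D+1}))-F(\hat Q(v))$ has the same strict sign as $V_{D+1}-v$ for both $v\in\mathcal V$. As $F$ is nondecreasing, so does $\hat e(r_{D+1})-\hat Q(v)$. This is impossible on $\mathcal E$.

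\paragraph*{Step 2: summing over dyadic distances.}
Let $z_j=2^jz_0$. If $\mathcal E$ holds and $K_3z_j<G\le2K_3z_j$, then $z_j\le1$, and Step 1 gives $W_D(z_j)>z_j$. With $\ell_j=\lfloor Dz_j/(2K_1)\rfloor$, this implies $W_{D-\ell_j}(z_j)>z_j/2$.

The last event depends only on $\varepsilon_1,\dots,\varepsilon_{D-\ell_j}$, whereas $G$ depends only on $\varepsilon_{D+1}$. We have $P(G\le t)\le4t$ and $\alpha_l\le M/l$. Hence
\[
P\big(\mathcal E,\ K_3z_j<G\le2K_3z_j\big)\le8K_3z_j\cdot\frac{KM}{Dz_j^2}+\alpha_{\ell_j+1}\le\frac{KM}{Dz_j}.
\]
Summing over $j\ge0$ gives $P(\mathcal E)\le4K_3z_0+KM/(Dz_0)\le Kz_0$.\qed

\end{document}
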